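\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\Cov}{\mathrm{Cover}}
\newcommand{\yes}{\textsf{YES}}
\newcommand{\no}{\textsf{NO}}

\title{How Many Extra Seeds?\\ Nonsubmodular Influence Maximization on Hierarchical Blockmodels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Choosing $k$ seeds to maximize a nonsubmodular cascade on $N$ vertices is NP-hard to approximate within $N^{1-\varepsilon}$, and Schoenebeck and Tao showed that this remains true on hierarchical blockmodels. We ask how many extra seeds overcome this hardness. For hierarchies with any fixed number $d\ge2$ of levels and arbitrary fixed thresholds, the answer is a factor of $\log^{2d-3\pm o(1)}N$.

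First, unless NP has randomized quasi-polynomial time algorithms, no efficient algorithm using $k\log^{2d-3-\delta}N$ seeds comes within a factor $N^{1-\delta}$ of the best $k$ seeds, for any constant $\delta>0$. Second, a randomized polynomial time algorithm using $O(k\log^{2d-3}N)$ seeds infects at least as many vertices as the best $k$ seeds. With an additive loss of $\varepsilon N$ and $1/\varepsilon$ times more seeds, the algorithm extends to random thresholds and to the stochastic hierarchical blockmodel. Here the seeds are chosen before the graph is sampled, and either thresholds are fixed or the vertices of each block follow a common rule.

Finally, for weighted hierarchies of any depth with fixed thresholds, we find in quasi-polynomial time $k$ seeds that match the optimum once all edge weights are multiplied by $1+\varepsilon$.
\end{abstract}

\section{Introduction}
A \emph{cascade} begins with a few infected agents, the seeds, and grows as other agents react to their infected neighbors. The \emph{influence maximization problem} (\textsc{InfMax}) asks for the $k$ seeds that produce the largest cascade. For submodular cascades, the greedy algorithm is essentially a $(1-1/e)$-approximation~\cite{KKT,MR}. If agents may need several infected neighbors before they react, submodularity fails, and the problem is NP-hard to approximate within $N^{1-\varepsilon}$~\cite{KKT}.

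Schoenebeck and Tao~\cite{ST} asked whether realistic assumptions remove this hardness. They studied the \emph{hierarchical blockmodel}, where communities are nested in a tree and the tie between two agents depends only on the smallest community containing both. They found that the $N^{1-\varepsilon}$ hardness survives, whether ties are edge weights or edge probabilities. Their algorithm applies only when influence between communities runs in one direction.

Their hard instances are delicate, however. They encode \textsc{VertexCover}, and a $2$-approximate cover starts the large cascade with at most $2k$ seeds. On general graphs, no polylogarithmic increase of the budget suffices to match the optimum~\cite{Chen}. So a hierarchy might give the seed-picker a large advantage that a rigid budget hides.

\medskip
\textbf{Key Question: On a hierarchical network, how many extra seeds does an efficient algorithm need in order to match the best $k$ seeds?}

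\subsection{Our Results}
The answer depends on the number $d$ of levels. Two levels describe communities within a population, three describe cities within provinces within a country, and so on. For constant $d\ge2$ and fixed thresholds, the budget must grow by a factor of
$$\log^{2d-3\pm o(1)}N.$$
Thus two levels cost $\log N$, three cost $\log^3N$, and four cost $\log^5N$. The number and sizes of the communities, the weights, and the thresholds are unrestricted, and influence runs in both directions.

We first prove the lower bound (Theorem~\ref{thm:hard}), assuming that NP has no randomized quasi-polynomial time algorithms. With $k\log^{2d-3-\delta}N$ seeds, the full $N^{1-\delta}$ inapproximability persists, in both the weighted and the stochastic model. Assuming only $\mathrm{P}\ne\mathrm{NP}$, we obtain the lower bound $\Omega(\log^{d-1}N)$ for deterministic algorithms.

We then give the matching algorithm (Theorem~\ref{thm:alg}). In the weighted model with fixed thresholds, it matches the optimum with $O(k\log^{2d-3}N)$ seeds. The two theorems also show that $2d-3$ is the exact exponent for approximating \emph{target set selection}, the problem of infecting everybody with the fewest seeds, on these networks.

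The algorithm also handles random thresholds, and stochastic hierarchical blockmodels in which the graph is sampled after the seeds are chosen. It then loses an additive $\varepsilon N$ and uses $1/\varepsilon$ times more seeds. The exponent stays $2d-3$ if thresholds are fixed or the vertices of each block follow a common rule, and is $2d-1$ otherwise. This includes the setting of the open problem in~\cite{ST}, a 2-quasi-submodular cascade on a stochastic hierarchical blockmodel, when the number of levels is constant. That problem asks for a multiplicative guarantee with exactly $k$ seeds, and we do not settle it in that form.

For hierarchies of unbounded depth, Theorem~\ref{thm:hard} rules out every polylogarithmic overhead. We show that a different relaxation works there (Theorem~\ref{thm:slack}). In the weighted model with fixed thresholds, we find in time $N^{O(\varepsilon^{-1}\log N)}$ a set of $k$ seeds that matches the optimum when all ties are strengthened by a factor $1+\varepsilon$. Consequently, if the overall strength of the ties is randomly perturbed, a $(1-\delta)$-approximation with no relaxation at all can be found in quasi-polynomial time with probability $1-\delta$.

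\subsection{Related Work}
The closest work is~\cite{ST}. Angell and Schoenebeck~\cite{AS} developed its one-way dynamic program into a heuristic that does well in experiments. Schoenebeck, Tao, and Yu~\cite{STY} found asymptotically optimal seeds on stochastic hierarchical blockmodels in which all vertices have the same threshold. They keep the tree and the budget fixed as $N\to\infty$, and assume that the edge probabilities of different levels are asymptotically separated. Our algorithms need none of these assumptions, but they compete with the optimum using extra resources.

Extra seeds have been studied for submodular cascades, for example by Goyal et al.~\cite{GBLV}. Without submodularity, Chen~\cite{Chen} showed that target set selection on general graphs cannot be approximated within $2^{\log^{1-\varepsilon}N}$ unless NP has quasi-polynomial time algorithms, even when all thresholds are at most $2$. Multiplying unit weights by less than $2$ does not change such a cascade, so both of our algorithms need the hierarchy. Ben-Zwi et al.~\cite{BHLN} solved target set selection on graphs of bounded treewidth; hierarchical blockmodels can have arbitrarily large treewidth.

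Our lower bound starts from the \textsc{SetCover} reduction of Lund and Yannakakis~\cite{LY}. Composing a hard instance with itself along many scales to gain a second logarithm is an idea of Halperin and Krauthgamer~\cite{HK}, who used it for \textsc{GroupSteinerTree}. We give a composition that can be repeated, gaining two logarithms each time. As in~\cite{ST}, our networks test constraints one after another and end in a huge bundle. Our rounding proceeds down a tree, as does that of Garg, Konjevod, and Ravi~\cite{GKR}, and its analysis uses the truncation behind knapsack-cover inequalities~\cite{CFLP}.

\section{Preliminaries}
We write $[n]=\{1,\ldots,n\}$ and $N=|V|$. Hidden constants may depend on $d$ and, in Section~\ref{sec:hard}, on $\delta$.

\subsection{The Network}
\begin{definition}
A \emph{hierarchy} on $V$ is a rooted tree $T$ with node weights $w(t)\ge0$ that do not decrease from the root to the leaves. The leaves correspond to nonempty sets, the \emph{blocks}, which partition $V$. Let $V(t)$ be the union of the blocks at or below $t$. For $u\ne v$, let $w(u,v)$ be the weight of the lowest node $t$ with $u,v\in V(t)$. The hierarchy has \emph{$d$ levels} if every leaf has depth $d-1$.
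\end{definition}
Throughout, $q=d-1$. The trees in~\cite{ST} are binary. By contracting and inserting tree edges between nodes of equal weight, one sees that $d$-level hierarchies define the same networks as binary hierarchies with at most $d$ distinct weights on each root-to-leaf path.

\subsection{The Cascade}
After the seeds $S$ are chosen, each vertex independently draws a threshold $\theta_v>0$ from a distribution $\mathcal D_v$ that can be sampled in polynomial time. Infected vertices stay infected.

\begin{definition}
In the \emph{weighted model}, $v$ becomes infected once the \emph{influence} $\sum_{u\in I}w(u,v)$ of the infected set $I$ is at least $\theta_v$.

In the \emph{stochastic model}, all weights are at most $1$, and after $S$ is chosen each pair $uv$ becomes an edge independently with probability $w(u,v)$. A vertex $v$ with $i$ infected neighbors becomes infected if $f_v(i)\ge\theta_v$, where $f_v$ is a given nondecreasing function with $f_v(0)=0$.
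\end{definition}
The second model is called pre-sampling in~\cite{ST}. Let $I(S)$ be the final infected set, $\sigma(S)=\E|I(S)|$, and $\OPT_k=\max_{|S|\le k}\sigma(S)$, where $k\ge1$. Once all randomness is fixed, a set is \emph{closed} if it infects no vertex outside itself, and $I(S)$ is the smallest closed superset of $S$.

An instance has \emph{fixed thresholds} if every $\mathcal D_v$ is a point mass and, in the stochastic model, $f_v(i)=i$. It has \emph{homogeneous blocks} if $\mathcal D_v$ and $f_v$ depend only on the block of $v$. Every instance acquires homogeneous blocks if we add one level that splits the blocks into single vertices.

\section{Inapproximability with Extra Seeds}\label{sec:hard}
\begin{theorem}\label{thm:hard}
Fix $d\ge2$, $\delta\in(0,1)$, and either of the two models. There is a deterministic quasi-polynomial time reduction from \textsc{3Sat} to $d$-level instances with fixed thresholds that has the following outcomes.
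\begin{itemize}
\item \yes: $\OPT_k=N$ in the weighted model, and $\OPT_k\ge N/2$ in the stochastic model.
\item \no: every $S$ with $|S|\le k\log^{2d-3-\delta}N$ has $\sigma(S)\le N^\delta$.
\end{itemize}
If the bound on $|S|$ is replaced by $ck\log^{d-1}N$ for a suitable constant $c>0$, there is such a reduction that runs in polynomial time.
\end{theorem}

\paragraph{The High-level Ideas}
We build a monotone formula whose structure follows a tree of height $q$, and whose smallest satisfying set is hard to approximate. Each of the $q$ layers of internal nodes contains a \textsc{SetCover} test, which gives one logarithm per layer. Between consecutive layers, we arrange that an honest solution passes tests at about $\log N$ scales at once, while a dishonest one must pay for each scale separately. This gives $q-1$ more logarithms, for a total of $2q-1=2d-3$. We then construct a $d$-level network whose cascade evaluates the formula.

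\subsection{The Starting Point}
We use the following result of Linial, Luby, Saks, and Zuckerman.
\begin{lemma}[\cite{LLSZ}]\label{lem:hit}
Given finite sets $\Sigma,\Gamma$ and $\rho\in(0,1)$, one can construct in deterministic time $\mathrm{poly}(|\Sigma||\Gamma|/\rho)$ a subset of $\Sigma^\Gamma$ that meets every \emph{rectangle} $\prod_{c\in\Gamma}R_c$ containing at least a $\rho$ fraction of $\Sigma^\Gamma$.
\end{lemma}

A \textsc{SetCover} instance with $n\ge2$ sets, $m$ elements, and target $\kappa\le n$ has \emph{gap $\lambda$} if either $\kappa$ sets cover all elements (\yes), or every cover has more than $\lambda\kappa$ sets (\no). The two cases are NP-hard to distinguish for some $\lambda=\Omega(\log(n+m))$~\cite{DS}. We also need instances with few sets, which the reduction of~\cite{LY} provides.

\begin{lemma}\label{lem:sc}
For every constant $\eta\in(0,1)$, a \textsc{3Sat} instance of size $\nu$ reduces in quasi-polynomial time to \textsc{SetCover} with integer gap $\lambda=\mathrm{polylog}(\nu)\ge\log\nu$, where $\log n=O(\lambda^\eta)$ and $\log m=O(\lambda)$.
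\end{lemma}
\begin{proof}
Let $\lambda=\lceil\log\nu\rceil^{\lceil2/\eta\rceil}$. The PCP theorem and parallel repetition~\cite{Raz,Feige} give, in time $\nu^{O(r)}$, a biregular bipartite graph with label sets of size $2^{O(r)}$ and a map $\pi_e$ from left labels to right labels for each edge $e$. A labeling satisfies $e=uv$ if $\pi_e$ sends the label of $u$ to that of $v$. In the \yes\ case some labeling satisfies all edges, and in the \no\ case none satisfies more than a $2^{-\Omega(r)}$ fraction. Choose $r=O(\log\lambda)$ so that this fraction is below $1/(8\lambda^2)$. By duplicating vertices, assume that the two sides have equal size. Let $\kappa$ be the number of vertices.

Lemma~\ref{lem:hit} gives a family of $2^{O(\lambda)}$ sets of right labels that realizes every membership pattern on every $4\lambda$ or fewer labels. The elements are the pairs $(e,B)$ with $B$ in this family. There is one set for each vertex and label. For $e=uv$, the set $(u,a)$ covers $(e,B)$ if $\pi_e(a)\in B$, and $(v,a')$ covers it if $a'\notin B$. A labeling that satisfies all edges gives a cover of size $\kappa$.

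Conversely, view a cover of size at most $\lambda\kappa$ as a list of labels for each vertex. For at least half of the edges $uv$, the two lists have total length at most $4\lambda$. For such an edge the image of $u$'s list meets $v$'s list, since otherwise some $B$ avoids the former and contains the latter. Choosing random labels from the lists therefore satisfies at least a $1/(8\lambda^2)$ fraction of the edges in expectation, which is impossible in the \no\ case. Finally, $\log n=O(\log\nu\log\lambda)=O(\lambda^\eta)$ and $\log m=O(\lambda)$.
\end{proof}

\subsection{Hard Formulas on a Tree}
Fix a \textsc{SetCover} instance with gap $\lambda\ge4$, identify its sets with $[n]$, and fix an integer $L\ge1$.

\begin{definition}
Consider a rooted tree whose leaves have equal depth, and a variable set $X$ of leaves. The only \emph{formula} at a leaf $\ell$ is ``$\ell\in X$''. A \emph{clause} at an internal node $t$ is an OR of formulas at \emph{distinct} children of $t$. A \emph{formula} at $t$ is a nonempty AND of clauses at $t$. The \emph{width} is the largest number of children of a node or of clauses in an AND.
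\end{definition}

\begin{definition}
A \emph{$(K,G)$-system} is such a tree together with a nonempty list $\mathcal E$ of clauses at its root, with the following properties. In the \yes\ case, some $X$ with $|X|\le K$ satisfies all of $\mathcal E$. In the \no\ case, every $X$ satisfies at most a $|X|/(GK)$ fraction of $\mathcal E$.
\end{definition}
A root with one leaf $\ell$ and the single clause ``$\ell\in X$'' is a $(1,1)$-system of height $1$.

\paragraph{The Cover Gadget}
Take copies of a $(K,G)$-system indexed by a set $\Gamma$, and identify their roots. Let $\mathcal H\subseteq\mathcal E^\Gamma$ be given by Lemma~\ref{lem:hit} with $\rho=1/(2m)$. For $p\in\mathcal H$, regard $p_c$ as a clause of copy $c$. For disjoint $\Gamma_1,\ldots,\Gamma_n\subseteq\Gamma$, define
$$\Cov(\Gamma_1,\ldots,\Gamma_n)=\bigwedge_{\text{elements }e}\ \bigwedge_{p\in\mathcal H}\ \bigvee_{s\ni e}\ \bigvee_{c\in\Gamma_s}p_c .$$
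Different copies use different children of the root, so this is a formula at the root. Given $X$, let $x_c$ be the fraction of $\mathcal E$ satisfied in copy $c$. In the \no\ case,
\begin{equation}\label{eq:mass}
\sum_{c\in\Gamma}x_c\le\frac{|X|}{GK}.
\end{equation}

\begin{lemma}\label{lem:cover}
The gadget is true if the sets $s$ for which some $c\in\Gamma_s$ has $x_c=1$ form a cover. In the \no\ case, if the gadget is true then $\sum_s\min\{1,\sum_{c\in\Gamma_s}x_c\}>\lambda\kappa/2$.
\end{lemma}
\begin{proof}
The first claim is immediate. For the second, suppose that the sum is at most $\lambda\kappa/2$. Choose $p\in\mathcal E^\Gamma$ uniformly, and select $s$ if $p_c$ is true for some $c\in\Gamma_s$. By Markov's inequality, with probability at least $1/2$ at most $\lambda\kappa$ sets are selected, and then they miss an element. Hence some element $e$ is missed with probability at least $1/(2m)$. The event that $e$ is missed is a rectangle, so it contains some $p\in\mathcal H$. The clause for $(e,p)$ is false.
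\end{proof}

\paragraph{Adding a Level}
The next lemma is the source of the two logarithms per level.
\begin{lemma}\label{lem:step}
From a $(K,G)$-system of height $i$, one can construct a $(K',G\lambda L/4)$-system of height $i+1$, where $K'=n^L\kappa^LK$.
\end{lemma}
\begin{proof}
Take copies indexed by $\Gamma=[n]^L\times[\kappa]^L$ and identify their roots. For $j\in[L]$, $\pi\in[n]^{j-1}$, and $h\in[\kappa]^{[L]\setminus\{j\}}$, let $D(j,\pi,h)$ be the cover gadget with
$$\Gamma_s=\{(\pi',g):\pi'\text{ begins with }\pi s,\text{ and }g\text{ agrees with }h\text{ outside position }j\}.$$
Now create a new root with $n^L$ children, indexed by $\mathbb Z_{n^L}$, each the root of a duplicate of the tree just built. For each $j$, fix an injection $\iota:[n]^{j-1}\to\mathbb Z_{n^L}$. The new list has one clause for each $(j,h)$ and each $r\in\mathbb Z_{n^L}$, namely
$$\bigvee_{\pi\in[n]^{j-1}}\big(D(j,\pi,h)\text{ at child }r+\iota(\pi)\big).$$
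There are $L\kappa^{L-1}n^L$ clauses, and each gadget at each child occurs in exactly one of them.

In the \yes\ case, let $s_1,\ldots,s_\kappa$ be a cover. Below every child, and for every $g\in[\kappa]^L$, use at most $K$ leaves to satisfy all clauses of the copy $((s_{g_1},\ldots,s_{g_L}),g)$. This takes at most $K'$ leaves. For every $(j,h)$, Lemma~\ref{lem:cover} shows that $D(j,\pi,h)$ is true at every child when $\pi=(s_{h_1},\ldots,s_{h_{j-1}})$. So all new clauses are true.

In the \no\ case, fix a child, and let $X'$ be the part of $X$ below it. Let $x_g(\pi)$ be the sum of $x_{(\pi',g)}$ over the strings $\pi'$ beginning with $\pi$. For $|\pi|<L$ define
$$\Delta_g(\pi)=\sum_{s\in[n]}\min\{1,x_g(\pi s)\}-\min\{1,x_g(\pi)\}\ \ge\ 0.$$
The sum over all $\pi$ telescopes, so (\ref{eq:mass}) gives
$$\sum_{g}\sum_{|\pi|<L}\Delta_g(\pi)\le\sum_{c\in\Gamma}x_c\le\frac{|X'|}{GK}.$$
Suppose that $D(j,\pi,h)$ is true, and let $g$ range over the $\kappa$ extensions of $h$. By the subadditivity of $\min\{1,\cdot\}$ and Lemma~\ref{lem:cover},
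$$\sum_g\Delta_g(\pi)\ge\sum_s\min\Big\{1,\sum_gx_g(\pi s)\Big\}-\kappa>\frac{\lambda\kappa}2-\kappa\ge\frac{\lambda\kappa}4.$$
Each pair $(g,\pi)$ arises from exactly one triple $(j,\pi,h)$. Hence at most $4|X'|/(GK\lambda\kappa)$ gadgets are true at this child. Summing over the children, the fraction of true clauses is at most
$$\frac{4|X|}{GK\lambda\kappa\cdot L\kappa^{L-1}n^L}=\frac{|X|}{(G\lambda L/4)K'}.\qedhere$$
\end{proof}

\begin{lemma}\label{lem:formula}
Let $\Lambda=(\lambda/2)(\lambda L/4)^{q-1}$. In time $(n^Lm)^{O(1)}$ one can construct a number $K\le(n^Lm)^{O(1)}$ and a formula $\Phi$ at the root of a tree of height $q$ with the following properties. In the \yes\ case, some $X$ with $|X|\le K$ satisfies $\Phi$. In the \no\ case, no $X$ with $|X|\le\Lambda K$ does.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:step} $q-1$ times to the $(1,1)$-system, obtaining a $(K_0,G)$-system of height $q$ with $G=(\lambda L/4)^{q-1}$. Take $n$ copies, and let $\Phi=\Cov(\{1\},\ldots,\{n\})$ and $K=\kappa K_0$. Both properties follow from Lemma~\ref{lem:cover} and (\ref{eq:mass}). After each of the constantly many steps, the width and the list length are polynomial in $n^Lm$ and their previous values.
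\end{proof}

\subsection{From Formulas to Cascades}
Choose an integer $b=(n^Lm)^{O(1)}$ that is at least $2$, $\Lambda K$, and the width of $\Phi$. By repeating clauses and adding false subformulas, we put $\Phi$ in the following form. The nodes of depth $i$ are the strings $t\in[b]^i$, and there are sets $A(J)\subseteq[b]^q$ for $J\in[b]^q$. A pair $(t,J)$ of strings of length $q$ is \emph{true} if $t\in X\cap A(J)$. A pair of strings of length $i<q$ is \emph{true} if for every $j\in[b]$ there is $c\in[b]$ such that $(tc,Jj)$ is true. The set $X$ satisfies $\Phi$ exactly when $(\emptyset,\emptyset)$ is true.

Write $t|_a$ for the prefix of $t$ of length $a$. For strings of possibly different lengths, write $J'\prec J$ if they differ at some common position and $J'$ is smaller at the first such position. This relation is transitive.

\paragraph{The Reduction}
We count vertices in \emph{units} of $W$, an integer chosen later. Every vertex is \emph{located} at a node. At each node $t$ of depth $i$ we locate a bundle $Z(t,J)$ for every \emph{label} $J\in[b]^{i+1}$.
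\begin{itemize}
\item If $i<q$, the bundle has $r_i$ units when $J$ ends in $b$, and $u_i$ units otherwise.
\item If $i=q$, it has $r_q$ units when $J=J'b$ with $t\in A(J')$, and is empty otherwise. Each leaf has one further unit, its \emph{port}.
\end{itemize}
The bundle $Z^*=Z(\emptyset,b)$ will contain almost all vertices. Let $N_i$ be the number of units located at depth at least $i$, not counting $Z^*$. Starting from $N_{q+1}=0$ and $r_{q+1}=1$, define in decreasing order of $i$
$$u_i=256N_{i+1}^2\quad(0\le i\le q),\qquad r_i=4(b^2u_i+N_{i+1}+b)\quad(1\le i\le q).$$
For now, $r_0$ is any integer that is at least $5N_0$.

Let $\alpha_0=1$ and $\alpha_i=32N_i\alpha_{i-1}$. Nodes of depth $i$ have weight $\alpha_0+\cdots+\alpha_i$. The vertices located at a leaf form its block. Those located at an internal node $t$ form a block at the end of a new path below $t$, all of whose nodes have weight $w(t)$. This gives a hierarchy with $d$ levels.

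For $t$ of depth $i$, the influence of a set $I$ on a vertex outside $I$ located at $t$ is $WF_t(I)$, where
$$F_t(I)=E_t(I)+\alpha_i\frac{|I\cap V(t)|}W,\qquad E_t(I)=\sum_{a<i}\alpha_a\frac{|I\cap V(t|_a)|}{W}.$$
Note that $E_{tc}=F_t$. Let $P(J)$ be the union of all bundles with labels $J'\prec J$; it never includes $Z^*$. Port vertices have threshold $4N_0W$. Vertices of $Z(t,J)$ have threshold $W\theta(t,J)$, where
$$\theta(t,J)=F_t(P(J))+\tfrac12\alpha_ir_{i+1}.$$

The definitions give $b\le N_q\le\cdots\le N_0$ and $r_{i+1}\le N_i$. For $a<q$ they also give $\alpha_aN_a\ge\alpha_au_a=8\alpha_{a+1}N_{a+1}$. Therefore
\begin{equation}\label{eq:noise}
\sum_{a<i}\alpha_a(N_{a+1}+b)\le\frac{\alpha_i}8,\qquad\sum_{a=i}^q\alpha_aN_a\le2\alpha_iN_i.
\end{equation}
Moreover, let $t$ have depth $i$, and suppose that $J'\prec J$ with the first difference at position $a+1\le i$. Then $P(J)\setminus P(J')$ contains the $u_a$ units of $Z(t|_a,J'|_{a+1})$, so
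\begin{equation}\label{eq:sep}
E_t(P(J))\ge E_t(P(J'))+8\alpha_iN_i.
\end{equation}

\paragraph{The Reduction Correctness}
We prove correctness with a margin, which the stochastic model will need.
\begin{lemma}\label{lem:sim}
The following hold in the weighted model.
\begin{enumerate}
\item If $X$ satisfies $\Phi$, then seeding the ports of $X$ infects all of $V$, even if every threshold is raised by $W/8$.
\item Let $|S|\le bW$, and let $X$ be the set of leaves in $[b]^q$ at which more than $W/4$ seeds are located. If $X$ does not satisfy $\Phi$, there is a set $U\supseteq S$ with $|U|\le2N_0W$ whose influence on each $v\notin U$ is at most $\theta_v-W/8$.
\end{enumerate}
\end{lemma}
\begin{proof}[Proof of (1)]
Let $I$ be the final set under the raised thresholds. For $|t|=|J|=i$, say that $t$ has \emph{reached} $J$ if $E_t(I)\ge E_t(P(J))-\alpha_i/4$. We claim that in this case
\begin{itemize}
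\item[(a)] $P(J)\cap V(t)\subseteq I$;
\item[(b)] if $(t,J)$ is true, then $Z(t,Jb)$, which has $r_i$ units, is contained in $I$.
\end{itemize}

For (a), consider a bundle $Z(t',J')$ located at or below $t$, with $J'\prec J$. By (\ref{eq:noise}), $\theta(t',J')\le E_t(P(J'))+3\alpha_iN_i$. By (\ref{eq:sep}), $F_{t'}(I)\ge E_t(I)\ge E_t(P(J'))+7\alpha_iN_i$. So the bundle is infected.

We prove (b) by induction from the leaves. At a leaf, $P(Jb)=P(J)$, and $I$ contains both $P(J)\cap V(t)$ and the port. Thus $F_t(I)\ge F_t(P(Jb))+3\alpha_q/4\ge\theta(t,Jb)+1/8$.

At an internal node we show that $Z(t,Jj)\subseteq I$ for $j=1,\ldots,b$ in turn. The vertices of $P(Jj)\setminus P(J)$ are located at depth at least $i$, so (\ref{eq:noise}) gives
$$E_t(I)\ge E_t(P(Jj))-3\alpha_i/8.$$
All vertices of $P(Jj)$ located at $t$ are in $I$, by (a) and the earlier values of $j$. Hence
$$F_t(I)\ge F_t(P(Jj))-\alpha_i(3/8+N_{i+1})\ge F_t(P(Jj))-\alpha_{i+1}/4,$$
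so every child of $t$ has reached $Jj$. By (a) for the children, $I$ contains all of $P(Jj)\cap V(t)$. Some pair $(tc,Jj)$ is true, so by (b) for that child, $I$ contains $r_{i+1}$ further units of $V(t)$. Therefore
$$F_t(I)\ge F_t(P(Jj))-3\alpha_i/8+\alpha_ir_{i+1}\ge\theta(t,Jj)+1/8,$$
as required.

The root has reached $\emptyset$, so $Z^*\subseteq I$. This bundle has influence at least $5N_0W$ on every other vertex, and by (\ref{eq:noise}) no original threshold exceeds $4N_0W$. Thus $I=V$.
\end{proof}

\begin{proof}[Proof of (2)]
From the root down, we choose strings $J_t$ such that every pair $(t,J_t)$ is false. Start with $J_\emptyset=\emptyset$. At an internal node $t$, choose $j$ such that $(tc,J_tj)$ is false for all $c$, and put $J_t^+=J_tj$ and $J_{tc}=J_t^+$. At a leaf, put $J_t^+=J_tb$. Let $U$ consist of $S$ and all bundles $Z(t,J)$ with $J\prec J_t^+$. Since $Z^*$ is not among these bundles, $|U|\le2N_0W$. Also $F_t(U)\le3N_0$ by (\ref{eq:noise}), which proves the claim for ports.

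Fix $t$ of depth $i$, and let $U'=U\setminus P(J_t^+)$. For $a<i$, the string $J^+_{t|_a}$ is a prefix of $J_t^+$. So every vertex of $U'\cap V(t|_a)$ is a seed or is located at depth greater than $a$. By (\ref{eq:noise}), $E_t(U')\le\alpha_i/8$.

If $t$ is internal, $U'\cap V(t)$ consists of seeds, at most $b^2$ bundles of $u_{i+1}$ units located at children of $t$, and vertices located at depth at least $i+2$. This amounts to at most $r_{i+1}/4$ units. If $t$ is a leaf, $U'\cap V(t)$ contains only seeds, so the same bound holds when $t\notin X$. In both cases
$$F_t(U)\le F_t(P(J_t^+))+\alpha_i/8+\alpha_ir_{i+1}/4\le\theta(t,J_t^+)-1/8.$$
Every bundle at $t$ that is not contained in $U$ has label $J=J_t^+$ or $J\succ J_t^+$, and hence $\theta(t,J)\ge\theta(t,J_t^+)$.

It remains to consider a leaf $t\in X$. As $(t,J_t)$ is false, $Z(t,J_t^+)$ is empty. A label $J\succ J_t^+$ differs from $J_t^+$ within the first $q$ positions, so (\ref{eq:sep}) gives $\theta(t,J)\ge F_t(P(J_t^+))+8\alpha_qN_q$. This exceeds $F_t(U)\le F_t(P(J_t^+))+\alpha_q(1/8+b)$ by more than $1/8$.
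\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Let $\bar w=\alpha_0+\cdots+\alpha_q$, and set
$$W=(N_0\bar w)^4,\qquad r_0=(5N_0W)^{\lceil1/\delta\rceil},\qquad k=KW.$$
Then $N=(r_0+N_0)W=b^{O(1)}$ and $2N_0W+1\le N^\delta$. In the \yes\ case, $k$ seeds infect $V$ in the weighted model. In the \no\ case, let $|S|\le\Lambda k/4$. The set $X$ in Lemma~\ref{lem:sim}(2) has at most $\Lambda K$ leaves, so it does not satisfy $\Phi$, and $\sigma(S)\le2N_0W$.

For the stochastic model, divide all weights and thresholds by $\bar w$. Consider a fixed set $Y$ with $|Y|\le2N_0W$ and a vertex $v\notin Y$. By Hoeffding's inequality, the number of neighbors of $v$ in $Y$ deviates from its mean by $W/(8\bar w)$ or more with probability at most
$$2\exp\big(-W/(64\bar w^2N_0)\big)\le N^{-2}$$
for large inputs. In the \no\ case take $Y=U$. Then $U$ is closed with probability at least $1-1/N$, so $\sigma(S)\le2N_0W+1$. In the \yes\ case, run the weighted cascade with raised thresholds one vertex at a time, until it is about to infect a vertex of $Z^*$. For each non-seed infected so far, let $Y$ be the set infected before it. For the vertices of $Z^*$, let $Y$ be the whole current set. A union bound shows that the random cascade infects $Z^*$ with probability at least $1-1/N$, so $\OPT_k\ge N/2$.

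It remains to compare $\Lambda$ with $\log N=O(L\log n+\log m)$. Use Lemma~\ref{lem:sc} and $L=\lambda$. Then $\log N=O(\lambda^{1+\eta})$, so the reduction takes quasi-polynomial time, and
$$\Lambda=\Omega(\lambda^{2q-1})=\Omega\big(\log^{(2d-3)/(1+\eta)}N\big).$$
For small enough $\eta$ and large inputs, $\Lambda/4\ge\log^{2d-3-\delta}N$. For the last statement, use the instances of~\cite{DS} and $L=1$. The reduction is then polynomial, and $\Lambda=\Omega(\lambda^q)=\Omega(\log^{d-1}N)$.
\end{proof}

\section{A Matching Algorithm}\label{sec:alg}
We state the result for an arbitrary monotone payoff of the cascade size.
\begin{theorem}\label{thm:alg}
Fix $d\ge2$. There is a randomized polynomial time algorithm with the following guarantee. It is given a $d$-level instance of either model with fixed thresholds or homogeneous blocks, a number $\varepsilon\in(0,1)$, and a nondecreasing function $g:\{0,\ldots,N\}\to[0,1]$. With probability at least $2/3$, it outputs a set $S$ such that
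$$|S|=O\big(\varepsilon^{-1}k\log^{2d-3}N\big)\qquad\text{and}\qquad\E\,g(|I(S)|)\ge\max_{|S^*|\le k}\E\,g(|I(S^*)|)-\varepsilon.$$
\end{theorem}

The choice $g(y)=y/N$ gives $\sigma(S)\ge\OPT_k-\varepsilon N$. With $\varepsilon=1/4$, this separates the two cases of Theorem~\ref{thm:hard}, so the exponent is optimal in both models unless NP has randomized quasi-polynomial time algorithms. For an arbitrary $d$-level instance, adding a level gives the same guarantee with exponent $2d-1$.

\begin{corollary}
In the weighted model with $d$ levels and fixed thresholds, one can find in randomized polynomial time $O(k\log^{2d-3}N)$ seeds that infect at least $\OPT_k$ vertices. Target set selection on these instances has an $O(\log^{2d-3}N)$-approximation.
\end{corollary}
\begin{proof}
The cascade is deterministic. For each $\nu\in[N]$, apply the theorem with $\varepsilon=1/2$ and $g(y)=\mathbf 1[y\ge\nu]$, and keep the best output that obeys the size bound. For target set selection, take $\nu=N$ and try every $k$.
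\end{proof}

\paragraph{The High-level Ideas}
We replace the random cascade by deterministic scenarios in which vertices see only counts. In a scenario, a community reaches $y$ infections exactly when each count up to $y$ can be split among its children in a self-supporting way. The splits for different counts need not be consistent, so we never have to record the order in which influence passes back and forth. We relax this condition to a linear program, and round it by giving each community a random scale.

\subsection{Reducing to Counts}
Order each block by nonincreasing threshold if thresholds are fixed, and arbitrarily otherwise. Some optimal $S^*$ meets every block in a prefix. For homogeneous blocks this follows from symmetry. For fixed thresholds, moving a seed from $u$ to a non-seed $v$ of the same block with $\theta_v\ge\theta_u$ is the same, up to exchanging their names, as lowering the threshold of $v$ to $\theta_u$. This cannot hurt.

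The \emph{level} of a pair $u\ne v$ is the depth of the lowest node containing both. The \emph{profile} of $v$ is $(a_0,\ldots,a_q)$, where $a_i$ counts the infected vertices $u$ such that $uv$ has level $i$. A \emph{scenario} gives each $v$ a monotone predicate on $\{0,\ldots,N\}^d$, and $v$ becomes infected when its profile satisfies the predicate.

\begin{lemma}\label{lem:scenario}
In both models, one can sample a scenario in polynomial time such that, for every fixed $S$, its final set has the distribution of $I(S)$.
\end{lemma}
\begin{proof}
In the weighted model, just sample the thresholds. In the stochastic model, also sample independent bits $\xi_{v,i,j}$ for $j\in[N]$, whose mean is the weight of the ancestor of $v$ at depth $i$. Give $v$ the predicate
$$f_v\Big(\sum_{i=0}^q\sum_{j\le a_i}\xi_{v,i,j}\Big)\ge\theta_v.$$
To compare the two cascades, we use the standard exploration for bootstrap percolation~\cite{JLTV}. Process the infected vertices one at a time. When $u$ is processed, ask for each uninfected $v$ whether $uv$ is an edge, and infect $v$ if the edges found so far suffice. This computes $I(S)$ and asks about each pair at most once. Its law is therefore unchanged if a question about a pair $uv$ of level $i$ is answered by the next unused bit $\xi_{v,i,j}$. With these answers, it computes the final set of the scenario.
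\end{proof}

Fix a scenario and a seed set $S$. For a node $t$ of depth $i$ and $a\in\{0,\ldots,N\}^i$, run the cascade inside $V(t)$ from $S\cap V(t)$, with the first $i$ entries of every profile frozen at $a$. Let $R_t(a)$ be the final number of infected vertices. It is monotone in $a$ and $S$, and at the root it is the size of the whole cascade. A \emph{split} of an integer $D$ at $t$ is a vector $(y_c)$ of nonnegative integers with sum $D$, indexed by the children of $t$.

\begin{lemma}\label{lem:split}
Let $t$ be internal and $y\in[N]$. Then $R_t(a)\ge y$ if and only if every $D\in[y]$ has a split with $R_c(a,D-y_c)\ge y_c$ for all children $c$.
\end{lemma}
\begin{proof}
Suppose that $R_t(a)\ge D$. List the infected vertices in order of infection, and let $y_c$ count those among the first $D$ that lie in $V(c)$. Each of them is a seed or was infected with the help of at most $D-y_c$ vertices of $V(t)\setminus V(c)$. Hence $R_c(a,D-y_c)\ge y_c$.

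Conversely, suppose that $R_t(a)=x<y$, with $x_c$ infected vertices in $V(c)$. The final set is closed, so $R_c(a,x-x_c)\le x_c$ for all $c$. Any split of $D=x+1$ has $y_c\ge x_c+1$ for some $c$. For this child, $D-y_c\le x-x_c$, so $R_c(a,D-y_c)\le x_c<y_c$.
\end{proof}

\subsection{The Linear Program}
We may assume that $\varepsilon\ge1/N$, since otherwise we can output $V$. Sample $O(N/\varepsilon^2)$ scenarios. By Hoeffding's inequality and a union bound, with probability at least $0.9$ the average payoff of each of the $2^N$ seed sets is within $\varepsilon$ of its expectation.

The program has variables $x_v\in[0,1]$, which are nonincreasing along each block and satisfy $\sum_vx_v\le k$. All other variables belong to a single scenario, which we omit from the notation. For every $t$, $a$, and $y\in[N]$, a variable $z(t,a,y)\in[0,1]$ represents the statement $R_t(a)\ge y$.

For a leaf $t$, find by simulation the shortest prefix of its block whose seeding gives $R_t(a)\ge y$. If there is none, require $z(t,a,y)=0$. If it is nonempty and ends at $v$, require $z(t,a,y)\le x_v$.

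For an internal node $t$, every $a$, and every $D\in[N]$, introduce a nonnegative measure $\mu=\mu_{t,a,D}$ on the splits of $D$. Writing $|\mu|$ for its total mass, require
\begin{align}
z(t,a,y)&\le|\mu|&&\text{for }D\le y\le N,\label{eq:lp1}\\
\mu(y_c\ge j)&\le z\big(c,(a,D-j),j\big)&&\text{for each child }c\text{ and }j\in[D].\label{eq:lp2}
\end{align}
The objective is to maximize the average over the scenarios of
$$g(0)+\sum_{y=1}^N\big(g(y)-g(y-1)\big)\,z(\mathrm{root},\emptyset,y).$$

The splits of $D$ are the source-to-sink paths of a layered graph whose vertices record partial sums. So $\mu$ can be represented by a flow, in which (\ref{eq:lp1}) and (\ref{eq:lp2}) are linear. The program then has size $N^{O(d)}$.

Its value is at least the average payoff of $S^*$. To see this, let $x$ and $z$ be the indicators determined by $S^*$. Let $\mu$ be a unit mass on a split as in Lemma~\ref{lem:split} if one exists, and zero otherwise. That lemma gives (\ref{eq:lp1}). For (\ref{eq:lp2}), note that $y_c\ge j$ implies $R_c(a,D-j)\ge R_c(a,D-y_c)\ge j$.

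\subsection{The Rounding}
Let $C=\Theta(\log N)$ be sufficiently large. Each non-root node $c$ draws an independent uniform number $U_c\in(0,1]$.\footnote{Polynomially many bits of these numbers decide all comparisons below, except with exponentially small probability.} Define scales by
$$s_{\mathrm{root}}=1/\varepsilon,\qquad s_c=s_t\cdot C/U_c\quad\text{for each child }c\text{ of }t.$$
The algorithm seeds each vertex $v$ with $s_tx_v\ge1$, where $t$ is the block of $v$.

\begin{lemma}\label{lem:round}
Let $p$ be a probability distribution on the splits of $D$ at $t$. For each child $c$, let $Y_c$ be the largest integer $j\ge0$ with $C\,p(y_c\ge j)\ge U_c$. Then $\Pr[\sum_cY_c<D]\le e^{1-C/2}$.
\end{lemma}
\begin{proof}
Let $b_c$ be the largest $j\ge0$ with $C\,p(y_c\ge j)\ge1$. Then $Y_c\ge b_c$, and $\Pr[Y_c\ge j]=C\,p(y_c\ge j)$ for $j>b_c$. We may assume that $\rho=D-\sum_cb_c$ is positive. The variables $Z_c=\min\{1,(Y_c-b_c)/\rho\}$ are independent and lie in $[0,1]$. Summing tail probabilities gives
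$$\sum_c\E Z_c=\frac C\rho\,\E_p\sum_c\min\{\rho,(y_c-b_c)^+\}\ge C,$$
since every split has $\sum_c(y_c-b_c)^+\ge\rho$. If $\sum_cY_c<D$, then $\sum_cZ_c<1$. Using $e^{-z}\le1-z/2$ on $[0,1]$, this has probability at most $e\prod_c\E e^{-Z_c}\le e^{1-C/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Apply Lemma~\ref{lem:round} to $p=\mu/|\mu|$ for each of the $N^{O(d)}$ nonzero measures in an optimal solution. With probability at least $0.9$, all of them have $\sum_cY_c\ge D$. We claim that then, in every sampled scenario, the output $S$ satisfies
\begin{equation}\label{eq:promise}
s_t\,z(t,a,y)\ge1\quad\Longrightarrow\quad R_t(a)\ge y.
\end{equation}
At a leaf, the hypothesis implies that the required prefix exists and is seeded. At an internal node, let $D\in[y]$. By (\ref{eq:lp1}), $s_t|\mu_{t,a,D}|\ge1$. Choose a split $(j_c)$ of $D$ with $j_c\le Y_c$. Whenever $j_c\ge1$, constraint (\ref{eq:lp2}) gives
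$$s_c\,z\big(c,(a,D-j_c),j_c\big)\ge s_t|\mu_{t,a,D}|\cdot\frac{C\,p(y_c\ge j_c)}{U_c}\ge1.$$
By induction, $R_c(a,D-j_c)\ge j_c$ for all $c$. Lemma~\ref{lem:split} now proves (\ref{eq:promise}).

At the root, (\ref{eq:promise}) implies $\mathbf 1[R_{\mathrm{root}}\ge y]\ge z(\mathrm{root},\emptyset,y)-\varepsilon$. So the average payoff of $S$ is at least the value of the program minus $\varepsilon$. Its expected payoff is then at least that of $S^*$ minus $3\varepsilon$.

It remains to count the seeds. A vertex $v$ is seeded when a product of $q$ independent uniform numbers is at most $\varepsilon^{-1}C^qx_v$. For $\alpha\in(0,1]$, such a product is at most $\alpha$ with probability
$$\alpha\sum_{j=0}^{q-1}\frac{\ln^j(1/\alpha)}{j!}\le\alpha\big(1+\ln(1/\alpha)\big)^{q-1}.$$
Taking $\alpha=\min\{1,\varepsilon^{-1}C^qx_v+1/N\}$ and summing over $v$, we obtain
$$\E|S|\le(\varepsilon^{-1}C^qk+1)(1+\ln N)^{q-1}=O\big(\varepsilon^{-1}k\log^{2d-3}N\big).$$
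With probability at least $0.9$, $|S|$ is at most ten times this bound. The three failure probabilities add up to less than $1/3$. Replacing $\varepsilon$ by $\varepsilon/3$ completes the proof.
\end{proof}

\section{Hierarchies of Unbounded Depth}
In this section we keep the budget $k$ and strengthen the ties instead.
\begin{theorem}\label{thm:slack}
Consider the weighted model with fixed thresholds on an arbitrary hierarchy, and let $\varepsilon\in(0,1]$. A deterministic algorithm finds at most $k$ seeds that infect at least $\OPT_k$ vertices under the weights $(1+\varepsilon)w$, where $\OPT_k$ refers to the weights $w$. Its running time is $N^{O(\varepsilon^{-1}\log N)}$ times a polynomial in the input length.
\end{theorem}

The algorithm divides the network into clusters, each of which exchanges only four numbers with the rest. These numbers increase during the cascade. After rounding, there are only quasi-polynomially many possible histories of the exchange, and a dynamic program can keep one seed set for each history.

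\subsection{A Dynamic Program over Histories}
We may assume that $\varepsilon\ge1/N$, since otherwise exhaustive search is fast enough. We may also assume that $T$ is a full binary tree whose blocks are single vertices.

\paragraph{Normalizing the Thresholds}
Let $\theta_t=\min_{v\in V(t)}\theta_v$. While some $t$ and $v\in V(t)$ have $\theta_t<\theta_v\le w(t)$, lower $\theta_v$ to $\theta_t$. This preserves the closed sets under both $w$ and $(1+\varepsilon)w$. Indeed, a closed set that omits $v$ must omit all of $V(t)$, so its influence is constant on $V(t)$ and less than $\theta_t$. After at most $N^2$ steps,
\begin{equation}\label{eq:normal}
\theta_v=\theta_t\quad\text{or}\quad\theta_v>w(t)\qquad\text{for all }t\text{ and }v\in V(t).
\end{equation}

\paragraph{Clusters}
A \emph{cluster} is a set $V(t)$, or a set $V(t)\setminus V(s)$ with $s$ below $t$. As with top trees~\cite{AHLT}, we divide $V$ recursively into two clusters at a time, reaching single vertices within depth $H=O(\log N)$. A cluster $V(t)$ is divided at a descendant that holds between one and two thirds of its vertices. A cluster $V(t)\setminus V(s)$ consists of the subtrees hanging off a path. Two divisions isolate the subtree containing the median vertex, and a third divides that subtree. So sizes shrink by a factor $2/3$ within every three steps.

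Put $\eta=\varepsilon/(16H)$, $\gamma=\varepsilon/(16N)$, and $\beta=(1+\eta)^{2H}\le1+\varepsilon/4$. For $A,I\subseteq V$, define a vector on $\bar A=V\setminus A$ by
$$\phi_A(I)_v=\gamma|A|\theta_v+\sum_{u\in I\cap A}w(u,v).$$
It is additive over disjoint sets $A$, and its first term will absorb small rounding errors. For nonnegative vectors, write $p\preceq p'$ if $\min\{p_v,\theta_v\}\le p'_v$ for all $v$. This relation is transitive, and such inequalities can be added.

For $S\subseteq A$ and a vector $p$ on $A$, let $\cl_A(S,p)$ be the smallest set $U$ with $S\subseteq U\subseteq A$ such that
$$p_v+\beta\phi_{A\setminus\{v\}}(U)_v<\theta_v\qquad\text{for all }v\in A\setminus U.$$
It can be computed by simulation and is monotone in $p$ with respect to $\preceq$. Since $\beta/(1+\varepsilon)+\beta\gamma N\le1$, the cascade from $S$ under $(1+\varepsilon)w$ infects all of $\cl_V(S,0)$.

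\paragraph{Good Sets}
For the analysis, let $S^*$ be optimal under $w$. Let $I_{-1}=\emptyset$ and $I_0=S^*$, and let $I_\tau$ be the infected set after $\tau$ rounds, so that $I_N=I_{N+1}=I(S^*)$. For $0\le j\le H$ put $a_j=(1+\eta)^j$ and $b_j=\beta/a_j$. Then $1\le a_j\le b_j\le2$.

\begin{definition}
A set $S\subseteq A$ is \emph{$j$-good} for $A$ if the sets $U_\tau=\cl_A(S,a_j\phi_{\bar A}(I_{\tau-1}))$ satisfy
$$b_j\phi_A(I_\tau)\preceq\beta\phi_A(U_\tau)\quad\text{for }0\le\tau\le N+1,\qquad|U_{N+1}|\ge|I_{N+1}\cap A|.$$
\end{definition}
A $j$-good set is also good for larger $j$, and $S^*\cap\{v\}$ is $0$-good for $\{v\}$.

\begin{lemma}\label{lem:union}
If $S_1,S_2$ are $j$-good for disjoint sets $A_1,A_2$, then $S_1\cup S_2$ is $j$-good for $A=A_1\cup A_2$.
\end{lemma}
\begin{proof}
Fix $\tau$, and let $U=\cl_A(S_1\cup S_2,a_j\phi_{\bar A}(I_{\tau-1}))$. We show by induction on $\tau'=-1,\ldots,\tau$ that $b_j\phi_{A_i}(I_{\tau'})\preceq\beta\phi_{A_i}(U)$ for $i=1,2$. The case $\tau'=-1$ is clear. For $\tau'\ge0$, the induction hypothesis and $a_j\le b_j$ give, on $A_1$,
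$$a_j\phi_{\bar A_1}(I_{\tau'-1})\preceq a_j\phi_{\bar A}(I_{\tau-1})+\beta\phi_{A_2}(U).$$
The set $U\cap A_1$ satisfies the closure condition for the vector on the right. It therefore contains $\cl_{A_1}(S_1,a_j\phi_{\bar A_1}(I_{\tau'-1}))$, and the goodness of $S_1$ completes the step for $i=1$. The case $i=2$ is symmetric. Adding the two inequalities for $\tau'=\tau$ proves the first condition. For $\tau'=\tau=N+1$, the two containments prove the second.
\end{proof}

A \emph{history} for $A$ consists of a number $\nu\in\{0,\ldots,N\}$ and a list of pairs $(p,o)$ of vectors on $A$ and $\bar A$. A set $S$ \emph{fulfills} it if $o\preceq\beta\phi_A(\cl_A(S,p))$ for every pair, and $|\cl_A(S,p)|\ge\nu$ for the last pair.

\begin{lemma}\label{lem:history}
For every cluster $A$ and $j<H$, one can list $2^{O(\eta^{-1}\log N)}$ histories, without knowing $S^*$, such that one of them is fulfilled by every $j$-good set and only by $(j+1)$-good sets.
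\end{lemma}
\begin{proof}
It suffices to list a history with $\nu=|I_{N+1}\cap A|$ whose pairs, up to repetitions, satisfy
\begin{equation}\label{eq:sandwich}
a_j\phi_{\bar A}(I_{\tau-1})\preceq p_\tau\preceq a_{j+1}\phi_{\bar A}(I_{\tau-1}),\qquad b_{j+1}\phi_A(I_\tau)\preceq o_\tau\preceq b_j\phi_A(I_\tau).
\end{equation}
Let $A=V(t)\setminus V(s)$; for $A=V(t)$, omit everything involving $s$. Apart from their known $\gamma$-terms, the vectors $a_j\phi_{\bar A}(I_{\tau-1})$ and $b_j\phi_A(I_\tau)$ are described by four numbers $h,y,x,h'$, each nondecreasing in $\tau$. The first vector has entries $h+y\,w(v,V(s))$. The second has entries $x\,w(v,V(t))$ outside $V(t)$, and $h'$ on $V(s)$. Here $w(v,V(s))$ denotes the common weight between $v$ and the vertices of $V(s)$, and likewise for $t$. We have $x,y\in\{0\}\cup[1,2N]$, $h\le2Nw(t)$, and $h'\le2Nw(s)$.

Let the \emph{grid} of $t$ consist of $0$ and the integer powers of $1+\eta$ in
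$$[\eta\gamma\theta_t/2,\ 2\theta_t]\ \cup\ [\eta\gamma w(t)/2,\ 4Nw(t)].$$
Let $h^-\le h\le h^+$ be the nearest grid points. For each $v\in V(t)$,
\begin{equation}\label{eq:three}
h^-\ge\theta_v,\qquad\text{or}\qquad h^+\le(1+\eta)h^-,\qquad\text{or}\qquad h^+\le\eta\gamma\theta_v.
\end{equation}
This follows from (\ref{eq:normal}), using the first interval when $\theta_v=\theta_t$ and the second when $\theta_v>w(t)$. The same holds for $h'$, the grid of $s$, and $v\in V(s)$.

Define $p_\tau$ by rounding $h$ up in its grid and $y$ up to a power of $1+\eta$. Define $o_\tau$ by rounding $h'$ and $x$ down in the same way. Zeros and $\gamma$-terms are left unchanged. Then (\ref{eq:sandwich}) holds. In the first case of (\ref{eq:three}), the relation $\preceq$ ignores the error. In the second, the error is a factor of at most $1+\eta$. In the third, it is at most $\eta$ times the $\gamma$-term. (If $\bar A=\emptyset$, then $h=0$ and there is no error.)

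Each rounded number has $Q=O(\eta^{-1}\log N)$ possible values, so the rounded quadruples form a chain in $[Q]^4$. There are at most $4^{4Q}$ maximal chains, each with at most $4Q$ points. Hence there are $2^{O(Q)}$ chains, and we list them all with every $\nu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:slack}]
We compute a list of seed sets for each cluster, from the bottom up. The list for $\{v\}$ consists of $\emptyset$ and $\{v\}$. For a cluster of height $j+1$ in the recursive division, form all unions of one set from each of its two parts' lists. For each history from Lemma~\ref{lem:history}, keep a smallest union that fulfills it, if there is one.

By Lemmas~\ref{lem:union} and~\ref{lem:history} and induction, the list of a cluster $A$ of height $j$ contains a $j$-good set of size at most $|S^*\cap A|$. So the list of $V$ contains a set $S$ with $|S|\le k$ and $|\cl_V(S,0)|\ge\OPT_k$. We output the set of size at most $k$ in this list that does best under $(1+\varepsilon)w$. All lists have length $2^{O(\eta^{-1}\log N)}=N^{O(\varepsilon^{-1}\log N)}$.
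\end{proof}

\subsection{Randomly Perturbed Instances}
The averaging argument behind Young's loose competitiveness~\cite{Young} turns Theorem~\ref{thm:slack} into an ordinary approximation guarantee.
\begin{corollary}
Take any instance of the weighted model with fixed thresholds, and let $\delta\in(0,1)$. Multiply all weights by one uniformly random $\xi\in[1,2]$. Given the resulting instance, one can find at most $k$ seeds that form a $(1-\delta)$-approximation for it with probability at least $1-\delta$ over $\xi$. The running time is $N^{O(\delta^{-2}\log^2N)}$ times a polynomial in the input length.
\end{corollary}
\begin{proof}
Let $\psi(x)$ be the natural logarithm of the optimum under the weights $e^xw$. It is nondecreasing, with values in $[0,\ln N]$. Apply Theorem~\ref{thm:slack} to $\xi w/(1+\varepsilon)$, where $\varepsilon=\delta^2/(2\ln N)$. The logarithm of the optimum exceeds that of our value by at most $\psi(x)-\psi(x-\varepsilon)$, where $x=\ln\xi$. This difference has integral at most $\varepsilon\ln N$ over $\mathbb R$, and $x$ has density at most $2$. So its expectation is at most $\delta^2$, and it exceeds $\delta$ with probability at most $\delta$.
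\end{proof}

\section{Conclusion}
A hierarchy does make nonsubmodular influence maximization easier, once the budget or the weights are allowed some slack. With a constant number $d$ of levels and fixed thresholds, efficient algorithms go from being unable to guarantee an $N^{1-\delta}$-approximation to matching the optimum as the seed overhead passes $\log^{2d-3}N$, unless NP has randomized quasi-polynomial time algorithms. In the stochastic model, the match is up to an additive $\varepsilon N$. For weighted hierarchies of any depth with fixed thresholds, slightly stronger ties can replace the extra seeds, in quasi-polynomial time.

We leave three questions. The additive loss in Theorem~\ref{thm:alg} disregards large cascades that occur with very small probability; is a multiplicative guarantee possible for random cascades with polylogarithmic overhead? What overhead is needed when the seeds are chosen after the random graph is revealed? Can the running time in Theorem~\ref{thm:slack} be made polynomial for every fixed $\varepsilon$?

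\end{document}
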